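\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Ph}{\hat{P}}
\newcommand{\Kff}{\mathbf{K}_{\mathrm{ff}}}
\newcommand{\Qff}{\mathbf{Q}_{\mathrm{ff}}}
\newcommand{\Qn}{\mathbf{Q}_n}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
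\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Convergence Rates for\\
Sparse Variational Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse variational Gaussian process regression compresses $N$ observations into
$M$ inducing variables. For inducing points drawn from an approximate
determinantal point process, Burt, Rasmussen and van der Wilk bounded the KL
divergence to the exact posterior by the eigenvalue tail of the covariance
operator. We give a short, self-contained proof of their result, with the same
hypotheses and constants. It uses neither the spectrum of the kernel matrix nor
the formula for the KL divergence between Gaussians. One likelihood ratio
reduces the problem to the Nystr\"om trace error, and this error is bounded by
summing the squared minors of one matrix in two ways. For outputs drawn from the
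model, the argument bounds both directions of the KL divergence at once.
\end{abstract}

\section{Introduction}

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ time
with standard methods. The variational approximation of \citet{titsias2009}
takes $O(NM^2)$ time with $M$ inducing variables, so its value depends on how
small $M$ can be. \citet{burt2019} answered this with a priori bounds on the KL
divergence between the approximation $Q$ and the posterior $\Ph$.

Their proof, like that of the journal version \citep{burt2020}, has three
stages. First, matrix inequalities are applied to closed-form Gaussian
expressions to bound the divergence by the trace error $t$ of a Nystr\"om
approximation. Second, a theorem of \citet{belabbas2009} bounds the mean of $t$
by the eigenvalue tail of the random kernel matrix. Third, that tail is compared
with the tail of the covariance operator, using the optimality of truncated
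eigendecompositions and an auxiliary family of inducing features.

The eigenvalues of the kernel matrix do not appear in the result, and we show
that the proof can do without them. Mercer's expansion factors the kernel matrix
as $\bA\bA^\top$, where the rows of $\bA$ are indexed by data points and the
columns by eigenvalues of the operator. Summing the squared minors of $\bA$ by
rows gives the mean of $t$. Summing them by columns gives the operator tail.
This count replaces the second and third stages, including the theorem quoted
there. For the first stage, we regard $Q$ and $\Ph$ as posteriors under the same
prior and take the ratio of their likelihoods.

\paragraph{Main results}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the operator eigenvalues, $v$ a bound on
the prior variance, $\sigma^2$ the noise variance and $\epsilon$ the total
variation error of the sampler. Put
\begin{equation}\label{eq:T}
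 C=N\sum_{m>M}\lambda_m,\qquad T=(M+1)C+2Nv\epsilon .
\end{equation}
We prove that each of the bounds
\[
 \KL{Q}{\Ph}\le\frac{T}{2\sigma^2\delta}\Big(1+\frac{\|\by\|^2}{\sigma^2}\Big),
 \qquad
 \KL{Q}{\Ph}+\KL{\Ph}{Q}\le\frac{T}{\sigma^2\delta}
\]
holds with probability at least $1-\delta$, the first for arbitrary outputs
$\by$ and the second for outputs drawn from the model. The first is Theorem~3 of
\citet{burt2019}. The second is their Theorem~4, strengthened by the term
$\KL{\Ph}{Q}$. Sections~\ref{sec:kl} and~\ref{sec:points} contain the whole
proof.

\section{Background and notation}

\subsection{Gaussian process regression}
Let $P$ be the law of $f\sim\mathcal{GP}(0,k)$. For inputs
$\bX=(\bx_1,\dots,\bx_N)$, the vector $\bff=(f(\bx_i))_{i\le N}$ has covariance
$\Kff=[k(\bx_i,\bx_j)]$. The model is $\by=\bff+\bxi$, with noise
$\bxi\sim\mathcal N(0,\sigma^2\bI)$ independent of $f$, and $\Ph$ is the law of
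$f$ given $\by$.

\subsection{The sparse variational approximation}
The inducing variables $\bu\in\R^M$ are linear functionals of $f$, jointly
Gaussian with it. For inducing points taken from the data,
$\bu=(f(\bx_i))_{i\in Z}$ with $Z\subseteq\{1,\dots,N\}$. The \emph{variational
family} consists of the laws under which $\bu$ is Gaussian and $f$ given $\bu$
is distributed as under $P$. The approximation $Q$ minimizes $\KL{\cdot}{\Ph}$
over this family. Write
\[
 \bff=\bg+\bh,\qquad \bg=\E_P[\bff\mid\bu],\qquad t=\E_P\|\bh\|^2 .
\]
Gaussian conditioning is orthogonal projection. Hence $\bg$ is linear in $\bu$,
and under $P$ the residual $\bh$ is a centered Gaussian vector independent of
$\bu$. The covariance of $\bg$ is the Nystr\"om matrix $\Qff$, so
$t=\Tr(\Kff-\Qff)$. We allow the covariance of $\bu$ to be singular.

\subsection{The covariance operator}
Given an input density $p$, let $(\lambda_m,\phi_m)$ be the eigenpairs of
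$\phi\mapsto\int k(\cdot,\bx)\phi(\bx)p(\bx)\,d\bx$, with the $\phi_m$
orthonormal in $L^2(p)$. As in \citet{burt2019}, we work with Mercer's expansion
\begin{equation}\label{eq:mercer}
 k(\bx,\bx')=\sum_{m\ge1}\lambda_m\phi_m(\bx)\phi_m(\bx').
\end{equation}
For a bounded continuous kernel on a subset of $\R^D$, it holds for all
$\bx,\bx'$ in a set of probability one \citep{mercer1909,steinwart2012}. A
finite expansion is padded with zero terms.

\subsection{Gram determinants and determinantal sampling}
For a finite list $W$ of vectors in an inner product space, let $G(W)\ge0$ be
the determinant of their Gram matrix. We use two textbook facts. The first is
that volume equals base times height:
\begin{equation}\label{eq:height}
 G(W,\bw)=G(W)\,\dist(\bw,\spn W)^2\le G(W)\,\|\bw\|^2 .
\end{equation}
The second is the Cauchy--Binet formula: if $W$ lists the $j$ rows of a matrix,
then $G(W)$ is the sum of the squares of its $j\times j$ minors. This extends to
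rows in $\ell^2$ by truncating them and passing to the limit.

The \emph{k-DPP} of size $M$ is the distribution $\mu$ on $M$-element sets
$Z\subseteq\{1,\dots,N\}$ with $\mu(Z)\propto\det[\Kff]_{Z,Z}$. Its definition
presupposes that these minors do not all vanish. An \emph{$\epsilon$ k-DPP} is a
distribution $\nu$ on the same sets with
$\frac12\sum_Z|\nu(Z)-\mu(Z)|\le\epsilon$.

\section{Bounds on the KL divergence from a likelihood ratio}\label{sec:kl}

In this section the inputs and the choice of inducing variables are fixed. Let
$Q_0$ be the posterior of $f$ in the model $\by=\bg+\bxi$, which omits the
residual. Let $\pi$ and $\pi_0$ be the densities of $\bff+\bxi$ and $\bg+\bxi$.
By Bayes' rule,
\begin{equation}\label{eq:ratio}
 \log\frac{dQ_0}{d\Ph}=\Delta+\log\frac{\pi(\by)}{\pi_0(\by)},
 \qquad
 \Delta=\frac{\|\by-\bg-\bh\|^2-\|\by-\bg\|^2}{2\sigma^2}.
\end{equation}
Under any $Q'$ in the variational family, $\bh$ keeps its prior law and is
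independent of $\bg$. Therefore $\E_{Q'}\Delta=t/(2\sigma^2)$, and
\begin{equation}\label{eq:kl}
 \KL{Q'}{\Ph}=\KL{Q'}{Q_0}+\frac{t}{2\sigma^2}+\log\frac{\pi(\by)}{\pi_0(\by)} .
\end{equation}
The law $Q_0$ lies in the family, since it conditions on a linear function of
$\bu$ observed with Gaussian noise. So \eqref{eq:kl} shows that $Q=Q_0$.

\subsection{A bound for every $\by$}

\begin{lemma}\label{lem:every}
For all $\by\in\R^N$,
\[
 \KL{Q}{\Ph}\le\frac{t}{2\sigma^2}\Big(1+\frac{\|\by\|^2}{\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
The density $\pi_0$ is centered Gaussian with covariance
$\Qn=\Qff+\sigma^2\bI$, and $\pi(\by)=\E_P\,\pi_0(\by-\bh)$. With
$\bw=\Qn^{-1}\by$,
\[
 \frac{\pi(\by)}{\pi_0(\by)}
 =\E_P\,e^{\bw^\top\bh-\frac12\bh^\top\Qn^{-1}\bh}
 \le\E_P\,e^{\bw^\top\bh}
 =e^{\frac12\E_P(\bw^\top\bh)^2}
 \le e^{\frac12\|\bw\|^2t}.
\]
Since $\Qn\succeq\sigma^2\bI$, we have $\|\bw\|\le\|\by\|/\sigma^2$. Now take
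$Q'=Q$ in \eqref{eq:kl}.
\end{proof}

\subsection{An identity on average over $\by$}

\begin{lemma}\label{lem:average}
If $\by\sim\pi$, then
\[
 \E_{\by}\big[\KL{Q}{\Ph}+\KL{\Ph}{Q}\big]=\frac{t}{\sigma^2}.
\]
\end{lemma}

\begin{proof}
The constant in \eqref{eq:ratio} cancels from the sum of the two divergences,
which leaves $\E_Q\Delta-\E_{\Ph}\Delta$. The first term is $t/(2\sigma^2)$.
Averaging the second over $\by$ gives an expectation under the model, where
$\by-\bg=\bxi+\bh$. Thus
\[
 -\E_{\by}\E_{\Ph}\Delta
 =\frac{\E\|\bxi+\bh\|^2-\E\|\bxi\|^2}{2\sigma^2}
 =\frac{t}{2\sigma^2}.\qedhere
\]
\end{proof}

\section{Bounds for inducing points}\label{sec:points}

It remains to bound $t$. Let $\bA$ be the matrix with entries
$A_{im}=\sqrt{\lambda_m}\,\phi_m(\bx_i)$, with rows $\ba_i\in\ell^2$ and columns
$\bc_m\in\R^N$. We write $\ba_S$ and $\bc_J$ for the lists of rows and columns
indexed by $S$ and $J$. By \eqref{eq:mercer}, the rows have the same inner
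products as the random variables $f(\bx_i)$. Consequently
\[
 \mu(Z)\propto G(\ba_Z),\qquad
 t=t(Z)=\sum_{i\notin Z}\dist(\ba_i,\spn\ba_Z)^2 .
\]

\begin{lemma}\label{lem:count}
For any inputs at which \eqref{eq:mercer} holds,
\[
 \E_{Z\sim\mu}\,t(Z)\le(M+1)\sum_{m>M}\|\bc_m\|^2 .
\]
\end{lemma}

\begin{proof}
Let $V_j$ be the sum of the squares of all $j\times j$ minors of $\bA$. By
Cauchy--Binet,
\[
 \sum_{|S|=j}G(\ba_S)=V_j=\sum_{|J|=j}G(\bc_J).
\]
A set of $M+1$ rows arises in $M+1$ ways by adding one row to a set of $M$, so
the equality in \eqref{eq:height} gives
\begin{equation}\label{eq:rows}
 V_M\,\E_{Z\sim\mu}\,t(Z)
 =\sum_{|Z|=M}\sum_{i\notin Z}G(\ba_Z,\ba_i)=(M+1)V_{M+1}.
\end{equation}
A set of $M+1$ columns must include one with index $m>M$, so the inequality in
\eqref{eq:height} gives
\begin{equation}\label{eq:columns}
 V_{M+1}\le\sum_{|J|=M}\sum_{m>M}G(\bc_J,\bc_m)
 \le V_M\sum_{m>M}\|\bc_m\|^2 .
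\end{equation}
Substitute \eqref{eq:columns} into \eqref{eq:rows} and divide by $V_M$.
\end{proof}

\subsection{A priori bounds}

\begin{theorem}\label{thm:every}
Let $k(\bx,\bx)\le v$ for all $\bx$, and let $\bx_1,\dots,\bx_N$ be independent
with density $p$. Given $\bX$, draw $Z$ from an $\epsilon$ k-DPP of size $M$.
Let $T$ be as in \eqref{eq:T} and let $\delta\in(0,1)$. On an event of
probability at least $1-\delta$, every $\by\in\R^N$ satisfies
\[
 \KL{Q}{\Ph}\le\frac{T}{2\sigma^2\delta}\Big(1+\frac{\|\by\|^2}{\sigma^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:average}
In the same setting, let $\by\sim\mathcal N(0,\Kff+\sigma^2\bI)$ given $\bX$ and
$Z$. Then, with probability at least $1-\delta$,
\[
 \KL{Q}{\Ph}+\KL{\Ph}{Q}\le\frac{T}{\sigma^2\delta}.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:every} and~\ref{thm:average}]
Since $0\le t\le\Tr\Kff\le Nv$, replacing $\mu$ by an $\epsilon$ k-DPP changes
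the mean of $t$ by at most $2Nv\epsilon$. Since $\phi_m$ has unit norm,
$\E_{\bX}\|\bc_m\|^2=N\lambda_m$. Lemma~\ref{lem:count} therefore gives
\[
 \E_{\bX,Z}\,t\le(M+1)N\sum_{m>M}\lambda_m+2Nv\epsilon=T .
\]
By Markov's inequality, $t\le T/\delta$ with probability at least $1-\delta$,
and Lemma~\ref{lem:every} yields Theorem~\ref{thm:every}. By
Lemma~\ref{lem:average}, the nonnegative variable $\KL{Q}{\Ph}+\KL{\Ph}{Q}$ has
mean at most $T/\sigma^2$, and Markov's inequality yields
Theorem~\ref{thm:average}.
\end{proof}

\section{Consequences of the proof}

The constants are those of \citet{burt2019}, so the rates that follow from their
theorems follow from ours. We record three further uses of the argument. None is
needed for the proof above.

\subsection{Eigenfunction inducing features}
For $u_m=\int f(\bx)\phi_m(\bx)p(\bx)\,d\bx$, $m\le M$, the eigenvalue equation
gives $\cov(u_m,f(\bx))=\lambda_m\phi_m(\bx)$ and
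$\cov(u_m,u_l)=\lambda_m\mathbf 1_{m=l}$. Hence
$\Qff=\sum_{m\le M}\bc_m\bc_m^\top$, and $t=\sum_{m>M}\|\bc_m\|^2$ has mean $C$.
Section~\ref{sec:kl} applies to any inducing variables, so both of our theorems
hold for these features with $C$ in place of $T$. This recovers Theorems~1 and~2
of \citet{burt2019}.

\subsection{Removing the factor $M+1$}
Let $0\le r\le M$. A set of $M+1$ columns includes at least $M+1-r$ with index
above $r$. Summing over $m>r$ in \eqref{eq:columns} thus gives
$(M+1-r)V_{M+1}\le V_M\sum_{m>r}\|\bc_m\|^2$, and both theorems hold with $T$
replaced by
\begin{equation}\label{eq:oversample}
 \frac{M+1}{M+1-r}\,N\sum_{m>r}\lambda_m+2Nv\epsilon .
\end{equation}
For the Mat\'ern $s+\frac12$ kernel with uniform inputs on an interval,
$\lambda_m=O(m^{-2s-2})$ \citep{ritter1995}. Take $s\ge1$,
$r=\lfloor M/2\rfloor$ and $\epsilon=o(1/N)$. The bound in
Theorem~\ref{thm:average} then tends to zero for $M=\lceil N^\alpha\rceil$ with
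$1/(2s+1)<\alpha<1$. \citet{burt2019} obtained this range for eigenfunction
features, needed $\alpha>1/(2s)$ for inducing points, and asked where the gap
came from. By \eqref{eq:oversample}, it came from the analysis. The leading
factor in \eqref{eq:oversample} is due to \citet{guruswami2012}, who proved it
for matrix eigenvalues by Schur concavity. Inserting their theorem into the
original proof would also give \eqref{eq:oversample}.

\subsection{Logistic classification}
The proof of Lemma~\ref{lem:average} never evaluates a posterior, so it adapts
to models with no closed form. Let $y_i\in\{0,1\}$, with log likelihood
$L=\by^\top\bff-\sum_i\psi(f_i)$ and $\psi(z)=\log(1+e^z)$. For fixed $\by$ put
$\bar L=\E_P[L\mid\bu]$, and define $dQ\propto e^{\bar L}\,dP$. This is the
free-form approximation of \citet{hensman2015}, under which $\bu$ need not be
Gaussian. Since $\E_Q[L-\bar L]=0$, the two divergences sum to
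$\E_{\Ph}[L-\bar L]$. On averaging over $\by$ from the model, the terms in
$\psi$ cancel. Using $\E[y_i\mid f]=\psi'(f_i)$, $\E[\bh\mid\bu]=0$ and
$0\le\psi''\le\frac14$, we get
\[
 \E_{\by}\big[\KL{Q}{\Ph}+\KL{\Ph}{Q}\big]
 =\E[\by^\top\bh]
 =\sum_i\E\big[(\psi'(f_i)-\psi'(g_i))h_i\big]\le\frac t4 .
\]
So Theorem~\ref{thm:average} holds for this model and this $Q$, with the bound
$T/(4\delta)$.

\section{Related work}

Equation~\eqref{eq:kl} rederives the optimal approximation of
\citet{titsias2009}, in the process-level form of \citet{matthews2016}. The
likelihood that omits $\bh$ is that of \citet{seeger2003}. \citet{burt2019}
obtained a slightly sharper form of Lemma~\ref{lem:every} from an upper bound of
\citet{titsias2014}, but their theorems use only the form given here. They
proved $\E_{\by}\KL{Q}{\Ph}\le t/\sigma^2$ from the Gaussian KL formula, a
comparison of determinants and a trace inequality. Lemma~\ref{lem:average}
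identifies the slack in that bound as the mean divergence in the other
direction. The shortest earlier treatment of this stage that we know is that of
\citet{nieman2022}, for a fixed regression function. It starts from Titsias'
closed form, compares determinants and applies a resolvent identity.
\citet{xun2026} derives sharp two-sided estimates for fixed data from the same
closed form. The cancellation of normalizing constants in a symmetrized
divergence averaged over simulated data is known from diagnostics for
approximate inference \citep{grosse2016,domke2021}.

The row identity \eqref{eq:rows} is due to \citet{deshpande2006}, and also
underlies the theorem of \citet{belabbas2009}. In those works $V_j$ is then
identified with an elementary symmetric polynomial in the matrix eigenvalues,
and \eqref{eq:columns} is the counterpart of their inequality for these
polynomials. Our observation is that this count does not require orthogonal
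columns. It can therefore be run on the Mercer factor itself, whose squared
column norms have known means. This removes both the diagonalization of $\Kff$
and the comparison of matrix and operator spectra
\citep{shawetaylor2005,burt2019,burt2020}. \citet{belhadji2020} and
\citet{kressner2025} also express volume sampling errors through operator
eigenvalues. They sample from the whole domain, where the eigenfunctions are
orthogonal, whereas here the points are chosen from a finite random sample, on
which they generally are not.

\section{Conclusion}

We proved the a priori bounds of \citet{burt2019} from a likelihood ratio and a
double count of squared minors. The only spectral input is Mercer's expansion.
The same steps control both directions of the KL divergence for outputs drawn
from the model, and give inducing points the Mat\'ern rate of eigenfunction
features. For classification we treated only the free-form approximation, and
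the argument does not address the extra cost of requiring $\bu$ to be Gaussian.

\end{document}
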